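# The complexity of (j, k, l)-sparsity: a dichotomy for multigraphs, and Maxwell's count in every fixed dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A multigraph is (j, k, l)-sparse if every set X of at least j vertices induces at most max{0, k|X| − l} edges. We classify the recognition problem for all fixed triples (j, k, l), allowing loops and parallel edges. For an explicit family of hard triples, the problem is at least as hard as detecting a triangle or, in one subfamily, a 4-cycle. For every other triple, we solve it deterministically in O(m) + n^{1+o(1)} time. This covers all k and l when j ≤ 5. The classification is exact provided that neither detection problem can be solved in almost-linear time.

For simple graphs, we obtain the same running time for all l up to an explicit threshold. In particular, Maxwell's counting condition can be tested in almost-linear time in every fixed dimension. Finally, when j is part of the input and k and l are fixed, recognition is coNP-complete for k ≥ 2 and takes linear time for k = 1.

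## 1 Introduction

Sparsity conditions bound the number of edges induced by a vertex set by a linear function of its size. In rigidity theory, the bound is usually imposed only on sets that are large enough. We determine how this size restriction affects the cost of testing the condition.

### Historical overview

The (k, l)-sparse graphs go back to Loréa [2]. For 0 ≤ l < 2k, they are recognized by the Pebble Game [3]. A size restriction already occurs in the condition named after Maxwell [4]: in a graph that is independent in the d-dimensional rigidity matroid, every set X of at least d vertices induces at most d|X| − d(d+1)/2 edges. Matúz [1] introduced (j, k, l)-sparsity, which includes both notions.

### Previous work

Matúz [1] states that recognition is NP-hard when j is part of the input, and tests (3, k, 2k)-sparsity of simple graphs in O(nm) time; see also Madarasi [5].

The fastest algorithms we know of are due to Deák and Madarasi [6]. For fixed parameters, they recognize (k, l)-sparse graphs in n^{1+o(1)} time when 0 ≤ l < 2k. For simple graphs with j = 3 and 2k ≤ l < 3k, their bounds are:

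- n^{1+o(1)} if l = 2k and k ≤ 3;
- O(n²) if l ≤ 2k + 2;
- O(n² log n) otherwise.

These results do not cover j ≥ 4, or l ≥ 3k. For fixed j, one can enumerate all j-element sets and compute a flow for each, which takes n^{j+O(1)} time. In particular, Maxwell's count is known to be testable in polynomial time for fixed d [7].

The closely related Densest At-Least-j-Subgraph problem, in which the density is not fixed, is NP-hard [8] and W[1]-hard [9].

### Our results

We strengthen both results of [1]. On the algorithmic side, we reach almost-linear time for every fixed triple outside an explicit family, and we prove conditional lower bounds for all triples in that family. On the NP-hardness side, we show that k and l can be any constants with k ≥ 2.

Several ingredients come from earlier work.

- The translation of sparsity into cuts of a digraph follows [10, 3, 6].
- Local search with path reversals is due to Chechik et al. [11] and Forster et al. [12].
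- Papadimitriou and Yannakakis [13] combined color coding with join trees, and Bressan [14] arranged reachability sets in trees.
- Bera, Pashanasangi and Seshadhri [15, 16] identified six-vertex patterns and long induced cycles as the barrier to fast subgraph counting in degenerate graphs, using subdivisions for the lower bounds.

Our problem differs from these pattern problems in two ways. A violating set may have unbounded size, and a reduction must exclude all unintended violating sets at once.

### 1.1 Definitions

Throughout, j and k are positive integers and l is an integer. The input G = (V, E) has n vertices and m edges, and may have loops and parallel edges unless it is called simple. We write C(x, 2) = x(x−1)/2. For X ⊆ V, let i(X) be the number of edges induced by X, and let

$$f(X)=k|X|-i(X).$$

**Definition 1.1.** A set X is **violating** if |X| ≥ j and i(X) > max{0, k|X| − l}. The graph is **(j, k, l)-sparse** if it has no violating set.

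**Definition 1.2.** A triple (j, k, l) is **hard** if k ≥ 2 and one of the following holds:

- (H1) j ≥ 7 and l ≤ (k−1)j + 1;
- (H2) j = 6, l ≡ 1 (mod 3) and 4 ≤ l ≤ 6k − 5;
- (H3) j = 6, k ≥ 4 and 7 ≤ l ≤ 6k − 10.

Let F(n) be the time needed for an integral maximum flow in a network with O(n) arcs and bounded capacities. Deterministically, F(n) = n^{1+o(1)} [17], and augmenting-path methods give O(n^{3/2}) [18]. Hidden constants may depend on the fixed parameters.

### 1.2 Main theorems

**Theorem 1.3 (Dichotomy).** *Fix j, k and l.*

*(a) If the triple is not hard, then a deterministic algorithm tests (j, k, l)-sparsity of multigraphs in O(m + n log n + F(n)) time. It returns a violating set if there is one.*

*(b) If the triple is hard and not of the form (8, k, 8k−7), then triangle detection reduces in linear time to testing (j, k, l)-sparsity of multigraphs. For the hard triples (8, k, 8k−7), the same holds with 4-cycle detection.*

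It is conjectured that neither triangles nor 4-cycles can be detected in m^{1+o(1)} time; see [19, 20]. Under these two conjectures, the triples that admit an almost-linear-time test are exactly those that are not hard.

Simple graphs allow more. Put φ(x) = kx − C(x, 2), and for k ≥ 2 and j ≥ 6 let

$$\lambda(j,k)=\begin{cases}\varphi(j)+9 & \text{if } j\le k+4,\\ \min\{\varphi(k-1),\varphi(j-6)\}+3 & \text{if } j\ge k+5.\end{cases}$$

**Theorem 1.4 (Simple graphs).** *Fix k ≥ 2, j ≥ 6 and l.*

*(a) If l ≤ λ(j, k), then the conclusion of Theorem 1.3 (a) holds for simple graphs.*

*(b) If l = λ(j, k) + 1 and j ∉ {k+6, k+7}, then triangle detection reduces in linear time to testing (j, k, l)-sparsity of simple graphs.*

**Corollary 1.5.** *For every fixed d, Maxwell's count in dimension d can be tested on simple graphs in deterministic O(m) + n^{1+o(1)} time.*

*Proof.* Here j = k = d and l = φ(d). Apply Theorem 1.3 (a) if d ≤ 5. If d ≥ 6, apply Theorem 1.4 (a), as λ(d, d) = φ(d) + 9. □

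**Theorem 1.6.** *Fix k and l, and let j be part of the input. Testing (j, k, l)-sparsity takes linear time if k = 1. It is coNP-complete if k ≥ 2, even for simple graphs.*

Section 2 turns sparsity into a cut problem. Section 3 contains the algorithms, and Section 4 the reductions.

## 2 Overview of the pebble digraph

### 2.1 Immediate cases

We assume n ≥ j, since otherwise G is sparse.

Suppose that l > kj. If j ≥ 2, then every edge lies in a violating j-element set, so only edgeless graphs are sparse. If j = 1, we reject in the presence of a loop and otherwise replace j by 2. Hence we assume l ≤ kj, so that

$$X \text{ is violating} \iff |X|\ge j \text{ and } f(X)<l.$$

If m > kn − l, then V is violating. We may therefore assume m = O(n).

Suppose next that l ≥ (k−1)j + 2. Every connected set of j vertices is then violating. If there is none, all components have fewer than j vertices, and we enumerate their subsets. Since f is additive over components, a knapsack recursion with the size capped at j minimizes f over the sets of size at least j in O(n) time.

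### 2.2 Light sets

Using one maximum flow, assign as many edges as possible to one of their ends, with at most k edges assigned to each vertex. Orient each assigned edge towards the vertex it is assigned to. A vertex with x assigned edges has k − x free pebbles.

Let Z₀ be the set of vertices from which an end of an unassigned edge is reachable, and let U = V ∖ Z₀. The **pebble digraph** D has vertex set U ∪ {r}, where r is a new root. It contains the oriented non-loop edges inside U, and one arc rv for each free pebble on a vertex v ∈ U. All in-degrees are at most k, and no arc enters r.

For Y ⊆ U, let δ(Y) be the set of arcs of D entering Y, and let ρ(Y) = |δ(Y)|.

**Lemma 2.1.** *We have f(X ∪ Z₀) ≤ f(X) for all X ⊆ V, and f(Z₀ ∪ Y) = f(Z₀) + ρ(Y) for all Y ⊆ U.*

*Proof.* No vertex of Z₀ has a free pebble, since otherwise reversing a path would let us assign one more edge. By the definition of Z₀, the unassigned edges and the edges assigned to vertices of Z₀ all lie inside Z₀. Thus each vertex of Z₀ ∖ X brings k new induced edges with it, which gives the first claim.

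The edges induced by Z₀ ∪ Y but not by Z₀ are exactly those assigned to Y whose tail is in Z₀ ∪ Y. Subtracting their number from k|Y| leaves the free pebbles on Y and the arcs from U ∖ Y to Y. □

Put s = j − |Z₀| and b = l − 1 − f(Z₀), and call Y ⊆ U **light** if ρ(Y) ≤ b. By Lemma 2.1, G has a violating set if and only if some light set Y has at least s vertices. In that case Z₀ ∪ Y is violating.

If b < 0, there is no light set. Otherwise, if s ≤ 0, the empty set works, and if s ≥ 1 and b ≥ ks, any s vertices of U work. From now on,

$$1\le s\le j,\qquad 0\le b<kj,$$

so both numbers are bounded by constants.

## 3 Almost-linear-time algorithms

A **cone** is a set R ⊆ U with a vertex, called an apex, that is reachable in D[R] from every vertex of R. A **seed** is a cone with exactly s vertices.

A cone can be grown from its apex by adding in-neighbors one at a time. Consequently, every cone with at least s vertices contains a seed. Also, each vertex is the apex of O(1) cones of size at most s, so all these cones can be listed in O(n) time. Let M = O(n) be the number of seeds.

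### 3.1 Light sets containing a seed

We keep a list 𝒜 of seeds, which initially contains all of them, and halve it in each phase.

A **state** is a pair (S, 𝒫). Here S ∈ 𝒜, and 𝒫 is a family of arc-disjoint simple paths of D, each starting outside S and stopping at its first vertex in S. Its residual digraph D_𝒫 is obtained by reversing the arcs of 𝒫.

Given a path of D_𝒫 from u ∉ S to S, we may **augment from u** in the usual way: cancel opposite arcs, decompose into paths and cycles, and discard the cycles. The new state has one more path, and its starting vertices are the old ones together with u.

For a phase with N = |𝒜| ≥ 1, set

$$q=4(b+1)s^b,\qquad \nu=\lceil 4(b+1)qM/N\rceil,$$
$$L_0=s\big(\nu+(k+1)^s\big),\qquad L=(k+b+1)^sL_0.$$

**Algorithm 1: One phase of the seed search**

**Input:** The digraph D and the list 𝒜.

**Output:** A light set containing a seed, or a new list 𝒜′.

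**Method:** Start with 𝒜′ = ∅ and the states (S, ∅) for S ∈ 𝒜. Perform rounds i = 0, …, b. In round i, run a backward BFS from S in D_𝒫 for each current state, until one of the following happens.

1. The search reaches r. Augment from r to obtain one state for the next round.
2. The search is exhausted without reaching r. Return the set of reached vertices.
3. The search has reached a set W ⊆ U of L vertices. List ν seeds contained in W.

Then choose a family of seeds meeting all lists made in this round, as follows. Scan the seeds, and choose a seed whenever it occurs in at least q lists not yet met. Afterwards choose one seed from every list that is still not met. Add the chosen seeds to 𝒜′.

Finally, for each state of type 3, take one chosen seed S′ from its list. For each u ∈ S′ ∖ S separately, augment from u along the BFS tree to obtain a state for the next round.

We first check that step 3 is possible.

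**Lemma 3.1.** *In step 3, the set W contains at least ν seeds.*

*Proof.* The in-degrees of D_𝒫 are at most k + b. Hence, for x ≥ s, the in-neighbors of the first x vertices of the search are among its first (k+b+1)x vertices. Let W₀ consist of the first L₀ vertices. It follows that W contains every vertex from which W₀ can be reached along at most s arcs of D_𝒫.

Take v ∈ W₀. Follow its BFS path towards S until it first meets S or a path of 𝒫, say at w. If w ∉ S, continue along that path of 𝒫 in its original direction. The part before w uses no reversed arc, so we obtain a simple path Q of D from v to S.

The first s vertices of Q lie in W. Indeed, those up to w are in W₀, and each later one reaches w along fewer than s reversed arcs. So if Q has at least s vertices, then v belongs to a seed inside W. Otherwise, the distance from v to S in D is less than s, which holds for at most s(k+1)^s vertices.

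Thus at least sν vertices belong to seeds inside W, and there are at least ν such seeds. □

**Lemma 3.2.** *In O(n log n) time, we can find a light set containing a seed or conclude that there is none.*

*Proof.* Consider a set W returned in step 2. It contains S, and no arc of D_𝒫 enters it. Hence every arc of δ(W) lies on a path of 𝒫, and no such path leaves W. Each path enters W at most once, so ρ(W) ≤ i ≤ b.

Now suppose that the phase returns no set. Let Y be a light set containing some S ∈ 𝒜. We claim that Y contains a member of 𝒜′.

Assume that it does not. Then every round has a state (S, 𝒫) all of whose paths start outside Y. This is trivial in round 0. It passes to the next round because r ∉ Y in step 1, and because S′ has a vertex outside Y, hence outside S, in step 3. After round b, there are b + 1 arc-disjoint paths entering Y, a contradiction.

Next we bound |𝒜′|. Each round has at most Ns^b states, so the scan chooses at most Ns^b/q = N/(4(b+1)) seeds. After the scan, every seed occurs in fewer than q lists that are not met. There are therefore at most qM/ν ≤ N/(4(b+1)) such lists. Summing over the b + 1 rounds gives |𝒜′| ≤ N/2.

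The paths of a state have total length O(L) = O(ν). Marking them, searching, listing the seeds inside W and augmenting therefore take O(ν) time per state. With a counter for each seed, choosing the seeds takes O(M + Nν) time. A phase thus takes O(M + Nν) = O(n) time.

After O(log n) phases, either a set has been returned or the list is empty. In the latter case, the claim shows that no light set contains a seed. □

### 3.2 Acyclic sets

Call Y **critical** if it is inclusion-wise minimal among the light sets with at least s vertices. A subset A ⊆ Y is **closed** if no arc goes from Y ∖ A to A. In this case δ(A) consists of the arcs of δ(Y) with head in A, so A is light. In particular, every proper closed subset of a critical set has fewer than s vertices.

A **sink** of Y is a strong component of D[Y] that no arc of D[Y] leaves. Removing sinks leaves a closed set.

For v ∈ Y, let R(v) be the set of vertices that reach v in D[Y]. This is a closed cone. The sets δ(R(v)), v ∈ Y, form a hypergraph on the ground set δ(Y). We call Y **acyclic** if this hypergraph has a join tree. This means a tree on Y in which, for each e ∈ δ(Y), the nodes v with e ∈ δ(R(v)) induce a subtree.

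We use the following form of color coding [21, 22]. For fixed s, one can construct in O(n log n) time a family of O(log n) maps U → {1, …, s} such that every s-element set receives all s colors under one of them.

A **template** is a tree with at most 2s nodes, in which each node h carries sets E_h ⊆ {1, …, b} and C_h ⊆ {1, …, s}. We require that the sets C_h cover all colors, and that the nodes whose E_h contains any given number induce a subtree. There are O(1) templates.

**Algorithm 2: Joining small cones**

**Input:** The digraph D, in which no light set contains a seed.

**Output:** A light set with at least s vertices, or failure.

**Method:** For each coloring and each template, do the following. The candidates at a node h are the pairs (R, π), where R is a cone with fewer than s vertices and color set C_h, and π: E_h → δ(R) is a bijection. Candidates at adjacent nodes are compatible if their maps agree on the common domain.

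Working up from the leaves, discard a candidate if at some child no remaining candidate is compatible with it. If a candidate remains at the root, choose compatible candidates from the root downwards and return the union of their cones.

**Complexity:** Each node has O(n) candidates, which are compared by radix sort. The total time is O(n log n).

**Lemma 3.3.** *Every set returned by Algorithm 2 is light and has at least s vertices. A set is returned if some critical set is acyclic.*

*Proof.* By the subtree condition, the chosen maps are restrictions of a single map defined on a subset of {1, …, b}. So at most b arcs enter the union of the cones. The union has at least s vertices because it contains every color.

Let Y be critical and acyclic. All cones in Y have fewer than s vertices. If T is a sink, then both T and Y ∖ T have fewer than s vertices, so |Y| < 2s. Take a coloring that uses all colors on Y, and number the arcs of δ(Y). A join tree of Y then gives a template for which the cones R(v) are compatible candidates. □

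### 3.3 The remaining critical sets

We need a theorem of Beeri, Fagin, Maier and Yannakakis [23]. Given a hypergraph, call two elements adjacent if some hyperedge contains both. The hypergraph has a join tree if and only if this graph is chordal and each of its cliques lies in a hyperedge.

In this subsection and the next, reachability refers to D[Y].

**Lemma 3.4.** *If Y is not acyclic, then for some p ≥ 3 there are arcs e₁, …, e_p ∈ δ(Y), with heads a₁, …, a_p, and sinks T′₁, …, T′_p such that a_i reaches T′_h exactly when i ∈ {h, h+1} modulo p.*

*Proof.* Every hyperedge is contained in the hyperedge of a sink T, which consists of the arcs of δ(Y) whose heads reach T.

Suppose first that there is a chordless cycle e₁, …, e_p with p ≥ 4. Choose T′_h so that its hyperedge contains e_h and e_{h+1}. It contains no other element of the cycle, because there is no chord.

Otherwise, take a minimal clique K that lies in no hyperedge. It has at least three elements e₁, e₂, e₃. For each i, the hyperedge of some sink contains K ∖ {e_i} but not e_i. These three sinks give the claim with p = 3. □

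The sinks in Lemma 3.4 are distinct. The vertices a_i reach pairwise incomparable pairs of them, so no a_i reaches another, and no a_i lies in a sink. Put T₁ = T′₂, T₂ = T′₃ and T₃ = T′₁. Then a_i does not reach T_i, for i = 1, 2, 3.

Now let Y be critical and not acyclic, and define

$$X=Z_0\cup Y,\qquad X^-=X\setminus(T_1\cup T_2\cup T_3).$$

Let Z consist of Z₀ and the vertices of X⁻ ∩ Y that are reachable from none of a₁, a₂, a₃. Put z = |Z|. Since Y is critical, |X ∖ T_i| ≤ j − 1 for each i. Moreover, Z ∩ Y is closed and contains none of a₁, a₂, a₃. Together with Lemma 2.1, this gives

$$|X^-|\le j-3,\qquad z\le j-6,\qquad f(X)\ge f(Z)+3. \tag{1}$$

A **hexagon** consists of six vertices a₁, a₂, a₃, t₁₂, t₁₃, t₂₃ of U, where t_{ih} = t_{hi}. Each a_i has positive in-degree and sends at least one arc to each t_{ih}, and there are no other arcs among the six vertices.

**Lemma 3.5.** *If k = 1 or j ≤ 5, then every critical set is acyclic. If j = 6 and a critical set Y is not acyclic, then Z₀ = ∅ and Y is a hexagon.*

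*Proof.* If k = 1, a cone R induces at least |R| − 1 arcs, so ρ(R) ≤ 1. The configuration of Lemma 3.4 needs a hyperedge with two elements, so it cannot occur. If j ≤ 5, then (1) cannot hold.

Let j = 6. By (1), we have Z₀ = ∅ and X⁻ = {a₁, a₂, a₃}. The inequalities |X ∖ T_i| ≤ 5 force the three sinks to be single vertices. Hence |Y| = 6 and p = 3. No path in D[Y] can have an inner vertex, so the paths given by Lemma 3.4 are single arcs. □

### 3.4 Simple graphs

**Lemma 3.6.** *Let G be simple, k ≥ 2 and j ≥ 6. If some critical set is not acyclic, then l > λ(j, k).*

*Proof.* We keep the notation of Section 3.3. Since f(X) < l, it suffices to prove f(X) ≥ λ(j, k).

Let ne(A) be the number of non-adjacent pairs in A, so that f(A) = φ(|A|) + ne(A). We will use

$$\varphi(x+1)-\varphi(x)=k-x,\qquad \varphi(k-x)=\varphi(k+1+x)=\varphi(k)-C(x+1,2).$$

Put y = j − k − 5 and τ = |X| − j + 1 ≥ 1. Then

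$$f(X)=\varphi(j)-(\tau-1)(y+4+\tau/2)+\mathrm{ne}(X). \tag{2}$$

Each T_i has at least τ vertices. Let Σ consist of a₁, a₂, a₃ and τ vertices from each T_i. Adjacent vertices of Y are joined by an arc of D. Hence the a_i are pairwise non-adjacent, a_i has no neighbor in T_i, and there is no edge between different sinks. Therefore

$$\mathrm{ne}(\Sigma)\ge 3+3\tau+3\tau^2=9+3(\tau-1)(\tau+2). \tag{3}$$

If j ≤ k + 4, then y ≤ −1, and (2) and (3) give f(X) ≥ φ(j) + 9, as required. From now on let y ≥ 0, and put κ = k − z.

*Case 1: κ ≤ max{1, y−2}.* Then z lies in [k−1, j−6] or in [k+2−y, j−6]. Since φ is concave and φ(k+2−y) = φ(j−6), we have φ(z) ≥ min{φ(k−1), φ(j−6)}. The claim follows from (1).

*Case 2: κ ≥ y + 2.* We show that each v ∈ X ∖ (Z ∪ Σ) has at least τ + 2 non-neighbors in Σ. If v ∈ T_i, it is non-adjacent to a_i and to the other two sinks, which gives 2τ + 1 non-neighbors. Otherwise, let I ≠ ∅ be the set of indices i ∈ {1, 2, 3} for which a_i reaches v. Then v has no neighbor in T_i for i ∈ I, and is non-adjacent to a_h for h ∉ I. This gives |I|τ + 3 − |I| ≥ τ + 2 non-neighbors.

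The number of such vertices v is y + κ + 1 − 2τ ≥ 2y + 3 − 2τ. Hence

$$\mathrm{ne}(X)\ge 3+3\tau+3\tau^2+(\tau+2)(2y+3-2\tau)=6y+12+(\tau-1)(2y+3+\tau).$$

For τ ≥ 2, we have 2y + 3 + τ ≥ y + 4 + τ/2. So in all cases (2) gives f(X) ≥ φ(j) + 6y + 12 = φ(j−6) + 3.

*Case 3: max{2, y−1} ≤ κ ≤ y + 1.* Here φ(j−6) = φ(k) − C(y−1, 2). Let P_i be the set of vertices of X⁻ ∩ Y reachable from a_i and from neither of the other two, and let p_i = |P_i| ≥ 1. There are no edges between different sets P_i.

The union of Z ∩ Y with any of the sets P_i is closed, so f(X) ≥ f(Z ∪ P₁ ∪ P₂ ∪ P₃). Adding P_i increases f by at least κp_i − C(p_i, 2), because G is simple. It also increases f by at least 1, because e_i enters P_i.

If p_i ≤ 2κ for all i, each increase is at least κ. Then

$$f(X)\ge\varphi(z)+3\kappa=\varphi(k)+3-C(\kappa-2,2)\ge\varphi(j-6)+3.$$

Otherwise, say p₁ ≥ 2κ + 1. By (1),

$$k+y+2\ge z+p_1+p_2+p_3\ge k+\kappa+3.$$

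This forces κ = y − 1 and p₂ = p₃ = 1. Therefore

$$f(X)\ge\varphi(z)+1+2\kappa=\varphi(k)-C(\kappa,2)+\kappa+1\ge\varphi(j-6)+3.\qquad □$$

### 3.5 The case j = 6

In this subsection j = 6, k ≥ 2 and Z₀ = ∅, so b = l − 1. The **type** of a hexagon records the following numbers:

- α_i, the in-degree of a_i;
- μ_{ih}, the number of arcs from a_i to t_{ih};
- β_{ih} = β_{hi}, the number of arcs entering t_{ih} from vertices other than a_i and a_h.

Thus 1 ≤ α_i ≤ k, μ_{ih} ≥ 1, β_{ih} ≥ 0 and β_{ih} + μ_{ih} + μ_{hi} ≤ k. The hexagon is light if and only if

$$\sigma:=\alpha_1+\alpha_2+\alpha_3+\beta_{12}+\beta_{13}+\beta_{23}<l.$$

A **fork** of the type consists of indices (i, h, g), with i ≠ h ≠ g, and a number η. The case i = g is allowed. The number η is either α_x for an arbitrary index x, or β_{xy} + μ_{yx} with x ∈ {i, h, g} and y ≠ x. The **cost** of the fork is

$$\alpha_i+\alpha_h+\alpha_g+\beta_{ih}+\beta_{hg}+\eta.$$

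**Lemma 3.7.** *If (6, k, l) is not hard, then every type with σ < l has a fork of cost less than l.*

*Proof.* Suppose that all forks cost at least l. We show that the triple is hard. Put γ = l − σ ≥ 1. When i, h, g are distinct, every value of η is available, and the cost is σ − β_{ig} + η. Hence

$$\eta\ge\max\{\beta_{12},\beta_{13},\beta_{23}\}+\gamma\quad\text{for every possible value of }\eta. \tag{4}$$

*Case 1: for every pair x ≠ y, one of μ_{xy} and μ_{yx} equals 1.* By (4), γ = 1 and all β_{xy} have a common value β. For distinct i, h, g, the indices (i, h, i) can be combined with η = β + 1. This gives

$$2\alpha_i+\alpha_h+3\beta+1\ge l=\alpha_i+\alpha_h+\alpha_g+3\beta+1,$$

so α_i ≥ α_g. Thus all α_i have a common value α, and l = 3(α + β) + 1 with 1 ≤ α + β ≤ 2k − 2. This is (H2).

*Case 2: μ₁₂, μ₂₁ ≥ 2, after renaming the indices.* Then k ≥ 4. The fork (1, 2, 1) with η = β₁₂ + μ₂₁ gives

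$$l\le 3k+2(k-4)+(k-2)=6k-10.$$

If all α_i are at least 2, then l ≥ 7, and (H3) holds. Otherwise, rename the indices again so that 1 = α₁ ≤ α₂ ≤ α₃. By (4), γ = 1 and all β_{xy} vanish. The fork (1, 2, 1) with η = α₁ gives 3 + α₂ ≥ l = 2 + α₂ + α₃. So α₃ = 1 and l = 4, and (H2) holds. □

**Algorithm 3: Hexagon search**

**Input:** The digraph D, for a triple (6, k, l) that is not hard.

**Output:** A light set of six vertices, or a report that there is no light hexagon.

**Method:** Try every type with σ < l, every coloring in the color-coding family for s = 6, and every way of naming the colors 1, 2, 3, 12, 13, 23.

Build a simple tripartite graph Γ whose class i consists of the vertices of color i and in-degree α_i. Join u in class i to v in class h if some vertex of color ih receives exactly μ_{ih} arcs from u, μ_{hi} arcs from v, and β_{ih} other arcs. Fix one such vertex as the **witness** of uv.

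As long as some vertex u has at most 2k neighbors in one of the other two classes, record all pairs of its neighbors that lie in different classes, and delete u.

- If a recorded pair is an edge, return the resulting triangle and its three witnesses.
- Otherwise, if some vertices remain, return a realization of a fork of cost less than l, as described below.

If no trial returns a set, report that there is no light hexagon.

**Lemma 3.8.** *Algorithm 3 is correct and runs in O(n log n) time.*

*Proof.* A vertex is the witness of at most k² edges, and of at most k edges at any one vertex of Γ. So Γ has O(n) edges. Deleting u records at most 2k·deg(u) pairs. All O(n) recorded pairs can be compared with the edge list by radix sort. A trial therefore takes O(n) time.

A triangle and its witnesses are six vertices of distinct colors, entered by at most σ < l arcs. A light hexagon gives a triangle in some trial. If all vertices are deleted in that trial, the triangle is recorded when its first vertex is deleted.

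Suppose that some vertices remain. Each has at least 2k + 1 ≥ 5 remaining neighbors in each other class, and the edges to each such class have at least three different witnesses.

Take the fork given by Lemma 3.7. Choose a vertex in class h, and edges from it to classes i and g that have different witnesses. These edges are different, so we obtain three vertices of Γ and two witnesses. If η = α_x, add a further vertex of class x. If η = β_{xy} + μ_{yx}, add a third witness, belonging to an edge from a chosen vertex of class x to class y. The number of arcs entering the resulting six vertices is at most the cost of the fork, so they form a light set. □

### 3.6 Proofs of Theorems 1.3 (a) and 1.4 (a)

Perform the reductions of Section 2 in O(m + F(n)) time. Apply Lemma 3.2, and then Algorithm 2 if no set was found. If neither returns a set, then no critical set is acyclic.

Under the assumptions of Theorem 1.4 (a), Lemma 3.6 now shows that there is no critical set. Hence G is sparse.

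Under the assumptions of Theorem 1.3 (a), Section 2.1 has already settled the case l ≥ (k−1)j + 2. So k = 1 or j ≤ 6. By Lemma 3.5, there is no critical set unless j = 6, k ≥ 2 and Z₀ = ∅. In that case every critical set is a hexagon, and Algorithm 3 finishes the test.

Whenever a light set Y with at least s vertices is found, we return the violating set Z₀ ∪ Y. □

## 4 Hardness

All triples in Theorems 1.3 (b) and 1.4 (b) satisfy l ≤ kj, so we can work with the condition f(X) < l.

In triangle detection, we may assume that the input H is tripartite with given classes, by taking its direct product with K₃. In 4-cycle detection, we may assume that H is bipartite, by taking its direct product with K₂. Both constructions take linear time and preserve the answer.

### 4.1 A lemma on subdivisions

Let H be tripartite, and let H′ be obtained by subdividing each edge once. Fix weights w₁ ≤ w₂ ≤ w₃ and μ. For Y ⊆ V(H′), define c(Y) as follows. Each original vertex of class i in Y contributes w_i. Each subdividing vertex in Y contributes μ for each of its two neighbors that is outside Y.

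**Lemma 4.1.** *Take the weights from any row of the table. If H has a triangle, then some six-element set Y has c(Y) = c₀. Otherwise, c(Y) ≥ c₁ whenever |Y| ≥ 6.*

| Row | μ | (w₁, w₂, w₃) | c₀ | c₁ |
|---|---|---|---|---|
| 1 | 1 | (1, 1, 1) | 3 | 4 |
| 2 | 1 | (2, 2, 2) | 6 | 7 |
| 3 | 2 | (2, 2, 2) | 6 | 8 |
| 4 | 2 | (2, 3, 3) | 8 | 9 |
| 5 | 2 | (3, 3, 3) | 9 | 11 |
| 6 | 2 | (3, 4, 4) | 11 | 12 |
| 7 | 2 | (4, 4, 4) | 12 | 14 |

*Proof.* A subdivided triangle has value w₁ + w₂ + w₃ = c₀.

Let H be triangle-free. Removing a subdividing vertex from Y does not increase c. Neither does removing any vertex when Y has no subdividing vertex. So we may assume that |Y| = 6.

Let x be the number of original vertices in Y. For x = 0, 1, 2, 3, at most 0, 0, 1, 2 subdividing vertices, respectively, have both neighbors in Y. None does if all x vertices belong to class 1. Using w₂ ≤ w₁ + 1, we obtain the following lower bounds on c(Y) for x = 0, 1, 2, 3 and x ≥ 4, respectively:

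$$12\mu,\qquad w_1+5\mu,\qquad 2w_1+3\mu,\qquad 2w_1+w_2+\mu,\qquad 3w_1+w_2.$$

In each row, their minimum is c₁. □

### 4.2 Proof of Theorem 1.3 (b)

**The case j = 6.** Choose a row of the table and an integer β with 0 ≤ β ≤ k − 2μ. Replace each edge of H′ by μ parallel edges. Add k − β − w_i loops at each original vertex of class i, and k − β − 2μ loops at each subdividing vertex. These numbers are non-negative because w_i ≤ 2μ.

In the resulting graph, f(Y) = β|Y| + c(Y). So for 6β + c₀ < l ≤ 6β + c₁, it is (6, k, l)-sparse if and only if H is triangle-free.

Rows 1 and 2 cover l = 6β + 4 and l = 6β + 7 for 0 ≤ β ≤ k − 2, which is (H2). Rows 3–7 cover 6β + 7 ≤ l ≤ 6β + 14 for 0 ≤ β ≤ k − 4, which is (H3).

**The case j ≥ 7.** For g ≥ 6, we construct a graph H_g that has a cycle of length g if H is a yes-instance, and has girth greater than g otherwise.

- For g ≠ 8, write g = g₁ + g₂ + g₃ with each g_i ≥ ⌊g/3⌋. Replace the edges between the three pairs of classes by paths of lengths g₁, g₂ and g₃, respectively. If H is triangle-free, the girth is at least 4⌊g/3⌋ > g.
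- For g = 8, take a bipartite instance of 4-cycle detection and subdivide each edge once.

Let h = kj − l be the number of edges that j vertices may induce. By (H1), h ≥ j − 1.

Our graph G will be the disjoint union of some H_g and at most two further vertices. Every non-empty subgraph of H_g has a vertex of degree at most 2 ≤ k. Hence every violating set of G contains a violating set of size j, and it suffices to examine those.

1. If h = j − 1, let G = H_j. Some j vertices induce more than h edges exactly when H is a yes-instance.

2. If h ≥ j and j ≠ 9, add to H_{j−1} a vertex with h − j + 2 loops. In a yes-instance, this vertex and a (j−1)-cycle induce at least h + 1 edges. In a no-instance, any j − 1 vertices of H_{j−1} induce at most j − 2 edges. So a j-element set induces at most h edges if it contains the new vertex, and at most (j − 2) + 2 ≤ h edges otherwise.

3. If h ≥ j = 9, add to H₇ two vertices joined by h − 6 parallel edges. A yes-instance has nine vertices inducing at least h + 1 edges. In a no-instance, nine vertices that include both new ones induce at most h edges.

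   Any other nine vertices induce a simple graph of girth at least 8, which has at most 9 ≤ h edges. Indeed, ten edges on nine vertices would contain two edge-disjoint cycles or a theta graph, and hence a cycle of length at most 6.

The graph H₈ is used only when j = 8 and h = 7, that is, when l = 8k − 7. □

### 4.3 Proof of Theorem 1.4 (b)

Let z = j − 6, and add to H′ a clique Z on z vertices. Join every original vertex to min{z, k−1} vertices of Z, and every subdividing vertex to min{z, k−2} vertices of Z.

Suppose that H has a triangle, and let X consist of Z and the subdivided triangle. Then |X| = j, and:

- if z ≤ k − 2, then f(X) = φ(z) + 6(k−z) − 6 = φ(j) + 9;
- if z ≥ k − 1, then f(X) = φ(z) + 3.

Since z ∉ {k, k+1}, we have f(X) = λ(j, k) in both cases. So X is violating for l = λ(j, k) + 1.

Now let H be triangle-free and |X| ≥ j. Put x = |X ∩ Z| and Y = X ∖ Z, so that |Y| ≥ j − x ≥ 6.

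If x ≥ k − 1, then row 1 of Lemma 4.1 and the concavity of φ give

$$f(X)\ge\varphi(x)+c(Y)\ge\varphi(x)+4\ge\lambda(j,k)+1.$$

If x ≤ k − 2, we use row 2, for which c(Y) = 2|Y| − i(Y). It gives

$$f(X)\ge\varphi(x)+(k-x-2)|Y|+c(Y)\ge\psi(x):=\varphi(x)+(k-x-2)(j-x)+7.$$

For x ≤ z, we have ψ(x−1) − ψ(x) = j − x − 2 > 0. Hence f(X) ≥ ψ(min{z, k−2}). If z ≤ k − 2, this value is φ(j) + 10. Otherwise it is φ(k−1) + 5. Both are at least λ(j, k) + 1, so the graph is sparse. □

### 4.4 Proof of Theorem 1.6

Let k = 1. The first reductions of Section 2.1 take linear time, so assume l ≤ j. Adding a neighbor to a set does not increase f, so it suffices to consider unions of components. A tree component has f = 1, and every other component has f ≤ 0. Take all non-tree components, and add tree components in decreasing order of size as long as f stays below l. The graph has a violating set if and only if the resulting set is violating.

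Let k ≥ 2. Membership in coNP is clear. We reduce from Clique [24], adapting the construction of [9], which combines a dense core with an incidence graph. Let (H, q) be the instance. By adding universal vertices and increasing q accordingly, we may assume that q ≥ 4 and 2q + 1 ≥ l.

Take a simple graph on a set Z, of polynomial size, that has a 2k-regular spanning subgraph and exactly k|Z| + 2q + 1 − l edges. A circulant graph with extra edges will do. Let H′ be obtained from H by subdividing each edge once. Join k − 2 fixed vertices of Z to every vertex of H′, and put j = |Z| + q + C(q, 2).

Every S ⊆ Z is incident with at least k|S| edges inside Z. Hence adding all of Z to a set does not increase f. For Y ⊆ V(H′), we have

$$f(Z\cup Y)=l-1-2q+2|Y|-i(Y).$$

So a violating set exists if and only if some Y satisfies |Y| ≥ q + C(q, 2) and 2|Y| − i(Y) ≤ 2q. A subdivided q-clique is such a set.

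Conversely, let such a set Y contain x original vertices. The quantity 2|Y| − i(Y) equals 2x plus the number of neighbors that the subdividing vertices of Y have outside Y, counted with multiplicity. Thus x ≤ q, and

$$|Y|\le x+C(x,2)+2(q-x)=q+C(q,2)-\tfrac12(q-x)(q+x-3).$$

This forces x = q and equality throughout, so the original vertices of Y form a clique of H. □

**Remark 4.2.** This proof does not use Lemma 3.3 of [1]. Both halves of the argument given there show that a clique violates sparsity, and the converse is false. For example, the 4-cycle has no triangle but is not (3, 1, 1)-sparse.

## 5 Open questions

The classification is complete for multigraphs under the two detection conjectures, but it is not complete for simple graphs. The reductions of Section 4.2 use loops and parallel edges. For simple graphs, most hard triples with l > λ(j, k) + 1 remain unclassified. So does the value l = λ(j, k) + 1 when j ∈ {k+6, k+7}.

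Our algorithms test sparsity and find a violating set. They do not extract a maximal sparse subgraph, and it would be interesting to do this in almost-linear time for Maxwell's count. Finally, the hidden constants grow rapidly with j and k, and the algorithms have not been implemented.
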